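# The Optimal Age of Threshold-ALOHA up to a Vanishing Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold-ALOHA, each of $n$ sources stays silent until its Age of Information (AoI) reaches $\Gamma$, and then transmits with probability $\tau$ per slot until it succeeds. Yavascan and Uysal found that the best steady-state AoI grows approximately as $1.4169n$. We determine this optimum up to an additive error that tends to zero. For symmetric generate-at-will sources on a collision channel with any fixed decoding probability, the minimum over all $\Gamma$ and all $0<\tau<1$ is
$$c_*n+\kappa\ln n+C_*+O(\ln^2 n/n).$$
The constants are explicit functions of the unique solution of two equations. Without decoding errors, they evaluate numerically to $1.41681$, $0.1230$ and $4.837$. We also locate the optimal threshold within $O(1)$ and the optimal transmission probability within $O(n^{-2})$. The logarithmic term arises because the limiting optimum lies on the boundary of a congested regime. Using the limiting parameters without a finite-size correction loses an amount linear in $n$.

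**Index Terms.** Threshold-ALOHA, Age of Information, random access, bistability, finite-size scaling.

## I. Introduction

Age of Information measures how stale a receiver's knowledge of a source is [1]. When $n$ sources share a collision channel through slotted ALOHA, the best average age is asymptotically $en$ [2]. Threshold-ALOHA, proposed in [3], adds a fixed silent period after each delivery. Yavascan and Uysal [4] analyzed this policy. Their main theorem states that $\Gamma^*/n\to2.21$ and $n\tau^*\to4.69$, and that the optimal age satisfies $\Delta^*/n\to1.4169$.

These limits do not tell a designer which parameters to use, even in a very large network. The policy can have two operating points, and the limiting optimum lies where neither dominates the stationary distribution. Changing $\tau$ by order $n^{-2}$ there changes the steady-state age by order $n$. This paper analyzes the policy at that resolution.

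### A. Main Contributions

All results concern the steady state of the symmetric model of Section II. A packet that does not collide is decoded with a fixed probability $\eta\in(0,1]$. The model of [4] is $\eta=1$, and lossy channels were left there as future work.

- We give explicit lower and upper bounds on the AoI for every finite network (Theorem 1).
- We compute the AoI with additive error $O(1/n)$, uniformly over compact sets of scaled parameters with $(\Gamma-1)/n>1$ and nondegenerate operating points (Theorem 2).
- We prove analytically that the limiting optimization has a unique solution, which lies where the two operating points coexist (Theorem 3).
- We prove that the minimum over all $\Gamma\ge1$ and $0<\tau<1$ is $c_*n+\kappa\ln n+C_*+O(\ln^2n/n)$. We locate its minimizers and characterize all parameter sequences that attain the leading constant (Theorem 4).

### B. Related Work

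**Comparison to [4].** The stationary law of the number of active sources, the function $f$ below, and the integral criterion that selects an operating point are due to [4] for $\eta=1$. That paper assumes $\Gamma\sim rn$ and $\tau\sim\alpha/n$, and minimizes the limit of $\Delta/n$ numerically. We assume no scaling in the optimization, prove uniqueness, and replace the $o(n)$ error by two explicit terms and a vanishing remainder.

**Comparison to [5]–[7].** These works approximate the AoI of finite networks by treating sources as independent or through a mean field. Fan and Hou [6] report that published asymptotically optimal settings can be outperformed in finite networks. Our analysis keeps the dependence between sources and has proved error bounds.

**Comparison to other policies.** Smaller leading constants are known for different protocols. Collision feedback gives $en/2$ [8], and a mini slot gives $0.9641n$ [9]. Policies that lock into a collision-free schedule reach $(n+1)/2$ [10], [11]. We do not compete with those constants. Our subject is threshold-ALOHA itself, for which [4] is, to our knowledge, the sharpest earlier result on the optimum.

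Several ideas come from elsewhere. Bistability of ALOHA goes back to [12]. Lemma 1 is an instance of dynamic reversibility [13], and Lemma 2(iii) is an adjoint error correction in the sense of [14]. Corrections to mean-field limits with a single attractor were developed in [15]. Weighted sums over coexisting phases are familiar from finite-size scaling [16].

Section II gives the model and Section III the analysis. Section IV evaluates the constants, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

There are $n\ge2$ sources and one receiver, and time is slotted. A source generates a fresh packet whenever it transmits. Simultaneous transmissions are all lost. A lone transmission is delivered with probability $\eta$, independently of the past, and a delivery is acknowledged immediately. The age of source $i$ satisfies $A_i[t+1]=1$ if it delivers a packet in slot $t$, and $A_i[t+1]=A_i[t]+1$ otherwise.

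Fix an integer $\Gamma\ge1$ and $\tau\in(0,1)$. A source is *active* when its age is at least $\Gamma$. Active sources transmit independently with probability $\tau$, and the others are silent. With $m$ active sources, the delivery probabilities of a given active source and of the network are
$$p_m=\eta\tau(1-\tau)^{m-1},\qquad s_m=mp_m .$$

The ages truncated at $\Gamma$ form a finite Markov chain in which the all-active state is reachable from every state. Since $p_m\ge p_n>0$, the ages have geometric tails. The time-average AoI $\Delta$ therefore equals the stationary mean of $A_1$, whatever the initial state.

Throughout, $\eta$ is fixed, and implied constants may depend on it.

## III. Problem Definition and Analysis

We study
$$\Delta_n^*=\inf_{\Gamma\ge1,\ 0<\tau<1}\Delta .$$
For $\Gamma=1$ we have $\Delta=1/p_n\ge2n/\eta$, which will turn out to be far from optimal. We therefore assume $N:=\Gamma-1\ge1$.

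### A. Steady State Solution

Define the *window* $\omega\in\{0,1\}^N$ by $\omega_i=1$ if a packet was delivered $i$ slots ago. Each inactive source made exactly one of these deliveries, so the number of active sources is $M=n-|\omega|$.

The window is a Markov chain on $\{|\omega|\le n\}$. Its kernel $Q$ sends $\omega$ to $(b,\omega_1,\dots,\omega_{N-1})$, where $b$ is Bernoulli$(s_M)$. Let $R$ reverse the order of the coordinates, and put $(Rh)(\omega)=h(R\omega)$.

**Lemma 1.** *Let $W_m=\prod_{i=1}^m(1-s_{i-1})/s_i$. The stationary law of the window is $\pi(\omega)\propto W_{M(\omega)}$, and*
$$\pi(\omega)Q(\omega,\omega')=\pi(R\omega')Q(R\omega',R\omega).\tag{1}$$
*In particular, $\omega$ is uniform given $M$, and*
$$P_m:=\Pr(M=m)\propto\binom{N}{n-m}W_m.\tag{2}$$

*Proof.* Write a transition as $(\psi,a)\to(b,\psi)$, and put $m=n-|\psi|$. The reversed transition has the same $m$, with $a$ and $b$ exchanged. For the proposed $\pi$, equation (1) is immediate if $a=b$. Otherwise it reads $W_ms_m=W_{m-1}(1-s_{m-1})$, which holds by definition. Summing (1) over $\omega$ proves stationarity. The zero window is reachable from every state, so the stationary law is unique. ∎

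For $\eta=1$, equation (2) is Lemma 1 of [4]. Write $\bar k=\mathbb E M/n$, and let $\theta=\mathbb E s_M$ be the throughput.

### B. The Pivot Source

As in [4], we follow one source, called the pivot. On windows with $M\ge1$, define
$$K(\omega,\omega')=Q(\omega,\omega')\,(1-b/M),\qquad \langle g,h\rangle=\mathbb E[Mgh].$$
The kernel $K$ describes a step in which an active pivot does not succeed. Thus $(I-K)1=p_M$.

**Lemma 2.**

*(i) The adjoint of $K$ is $RKR$, and $\|K\|\le1-p_n$.*

*(ii) Let $H=\langle1,(I-K)^{-1}1\rangle$. Then $N\theta=n(1-\bar k)$ and*
$$\Delta=\frac{N(1+\bar k)}2+\frac{1-\bar k}2+\frac Hn.\tag{3}$$

*(iii) For any function $h$, with residual $\phi=1-(I-K)h$,*
$$H=\langle1,h\rangle+\langle Rh,\phi\rangle+\langle R\phi,(I-K)^{-1}\phi\rangle.\tag{4}$$
*The last term is at most $\|\phi\|^2/p_n$ in absolute value. It is nonnegative if $R\phi=\phi$.*

*Proof.* (i) In the notation of the previous proof, $M\pi K=(m-a-b)\pi Q$. The extra factor is symmetric in $a$ and $b$, so (1) gives $K^*=RKR$. Hence $K1=K^*1=1-p_M\le1-p_n$. The Cauchy–Schwarz inequality gives
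$$|\langle g,Kh\rangle|\le\langle g^2,K1\rangle^{1/2}\langle K^*1,h^2\rangle^{1/2}\le(1-p_n)\|g\|\|h\|.$$

(ii) For $a\le\Gamma$, the pivot has age $a$ exactly when it succeeded $a$ slots ago. This has probability $\theta/n$. Thus $\Pr(A_1\ge a)$ decreases linearly from $1$ to $\bar k$ on $1\le a\le\Gamma$. It follows that $N\theta=n(1-\bar k)$ and
$$\sum_{a<\Gamma}\Pr(A_1\ge a)=\frac{\Gamma(1+\bar k)}2-\bar k.$$
The pivot has age at least $\Gamma+j$ exactly when it was active $j$ slots ago and has not succeeded since. By symmetry, this has probability $\langle1,K^j1\rangle/n$. Summing over $j\ge0$ gives (3).

(iii) Put $T=(I-K)^{-1}$, so that $\|T\|\le1/p_n$. From $T1=h+T\phi$ we get $H=\langle1,h\rangle+\langle T^*1,\phi\rangle$. Substituting $T^*1=RT1=Rh+RT\phi$ proves (4) and the bound. Finally, with $g=T\phi$, we have $\langle\phi,T\phi\rangle=\langle(I-K)g,g\rangle\ge0$. ∎

**Theorem 1.** *For all $n\ge2$, $\Gamma\ge2$ and $0<\tau<1$, with $\bar p=\theta/(n\bar k)$,*
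$$0\le\Delta-\frac{n(1+\bar k^2)}{2\theta}-\frac{1-\bar k}{2}\le\frac{\mathbb E[M(1-p_M/\bar p)^2]}{np_n}.\tag{5}$$

*Proof.* Take $h=1/\bar p$ in (4). Then $\phi=1-p_M/\bar p$ is invariant under $R$ and orthogonal to constants, and $\langle1,h\rangle=n^2\bar k^2/\theta$. Substitute in (3), using $N=n(1-\bar k)/\theta$. ∎

Both bounds are computed from (2) by single sums.

### C. Large Network Asymptotics

We use the scaled parameters
$$r=N/n,\qquad \alpha=-n\ln(1-\tau).$$
For bounded $\alpha$, they differ from $\Gamma/n$ and $n\tau$ by $O(1/n)$. Let $\operatorname{logit}u=\ln\frac u{1-u}$. For $r>1$, define
$$S(g)=\eta ge^{-g},\qquad f(x)=\operatorname{logit}\frac{1-x}r-\operatorname{logit}S(\alpha x),\qquad\Phi(x)=\int_0^xf .$$

We have $f(0+)=+\infty$ and $f(1-)=-\infty$. The roots of $f$ solve $(1-x)/S(\alpha x)=r$. The left side has logarithmic derivative $\alpha-1/(x(1-x))$. Hence there are at most three roots, and only one if $\alpha\le4$.

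Call $(r,\alpha)$ *regular* if $r>1$ and all roots are simple. There are two cases.

- If there is one root $k_0$, all states form *phase 0*.
- If there are three roots $k_0<k_1<k_2$, then *phase 0* is $\{M\le nk_1\}$, and the congested *phase 2* is $\{M>nk_1\}$.

Let $w_j$ be the stationary probability of phase $j$, and let $\mathbb E_j$ denote expectation conditioned on it. For $k=k_j$ with $j\in\{0,2\}$, define
$$G=\alpha k,\qquad S=S(G)=\frac{1-k}r,\qquad\rho=\frac{1-k}k,\qquad\Lambda=1+(1-G)\rho,$$
$$\sigma^2=\frac{(1-k)(1-S)}\Lambda,\qquad\mu=\frac{G\rho}{2\Lambda}\left(\frac{(2-G)\sigma^2}k-1\right).$$
Differentiation gives $f'(k)=-1/\sigma^2$, so $\Lambda>0$. Define also
$$D=\frac{1+k^2}{2S}=\frac{r(1+k^2)}{2(1-k)},\tag{6}$$
$$C=\frac{1-k}2+\frac{1+2k-k^2}{2S(1-k)}\,\mu+\frac{G^2\sigma^2}{S}\cdot\frac{\rho-1+e^{-\rho}}{\rho\,[1+(1-G)(1-e^{-\rho})]}.\tag{7}$$
We attach the subscript $j$ to these quantities when needed. In the three-root case, put
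$$\delta=-\int_{k_0}^{k_2}f,\qquad B=\sqrt{\frac{S_0(1-S_0)\Lambda_0}{S_2(1-S_2)\Lambda_2}}\ \exp\left(-\frac12\int_{G_0}^{G_2}\frac{dg}{1-S(g)}\right).$$

**Lemma 3.**

*(i) Suppose $(r,\alpha)$ converges in $(1,\infty)\times(0,\infty)$ as $n\to\infty$. Then the distance from $M/n$ to the set of global maximizers of the limiting $\Phi$ tends to zero in probability.*

*The remaining statements hold uniformly on compact sets of regular parameters.*

*(ii) In phase $j$, put $y=M-nk_j$ and $X=y/\sqrt n$. Every moment $\mathbb E_j|X|^l$ is bounded, and*
$$\mathbb E_jy=\mu_j+O(1/n),\qquad\mathbb E_jy^2=n\sigma_j^2+O(1),\qquad\mathbb E_jy^3=O(n).$$
*Moreover, $\mathbb E_js_M-(n-\mathbb E_jM)/N$ is exponentially small in $n$.*

*(iii) In the three-root case, $\Pr(|M-nk_1|\le2)/\min(w_0,w_2)$ is exponentially small, and*
$$w_2/w_0=Be^{-n\delta}\,(1+O(1/n)).\tag{8}$$

*Proof.* See Appendix A. ∎

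**Theorem 2.** *Uniformly on compact sets of regular parameters,*
$$\Delta=\sum_jw_j\,(nD_j+C_j)+O(1/n).\tag{9}$$

*Proof.* See Appendix B. ∎

The term $nD$ is the leading-order formula of [4]. The last term of (7) accounts for the correlation of the channel load over one waiting period.

### D. Double Peak Case

Call the set of parameters with three roots and $\delta=0$ the *coexistence curve*. Write
$$\mathrm{KL}=S_0\ln\frac{S_0}{S_2}+(1-S_0)\ln\frac{1-S_0}{1-S_2}>0,\qquad\lambda=\frac1{\mathrm{KL}}\ln\frac{1-S_2}{1-S_0}.$$

**Theorem 3.**

*(i) Exactly one pair $(r_*,\alpha_*)$ with three roots satisfies*
$$\delta=0,\qquad1-G_0=\frac{2k_0^2}{1+k_0^2}\big[1+(1-G_0+k_0G_0)\lambda\big].\tag{10}$$
*The value $c_*$ of $D_0$ at this pair is less than $1.44/\eta$.*

*(ii) Let $r>1$ and $\alpha>0$, and let $k$ be a global maximizer of $\Phi$. Then*
$$\frac{r(1+k^2)}{2(1-k)}\ge c_*,$$
*with equality only if $(r,\alpha)=(r_*,\alpha_*)$ and $k=k_0$.*

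*(iii) Near $(r_*,\alpha_*)$, the pair $(r,\delta)$ is a smooth coordinate system. In these coordinates, at $(r_*,0)$,*
$$\partial_rD_0=0,\qquad\partial_r^2D_0>0,\qquad\partial_\delta D_0=\kappa:=k_0^2/\mathrm{KL}>0.$$

*Proof.* See Appendix C. ∎

### E. Optimal Steady State Average AoI

We first exclude all other scalings of the parameters.

**Lemma 4.** *There is a compact set $\mathcal K\subset(1,\infty)\times(0,\infty)$ such that, for all large $n$, the inequality $\Delta\le1.44n/\eta$ implies $(r,\alpha)\in\mathcal K$.*

*Proof.* See Appendix D. ∎

Evaluate the following at $(r_*,\alpha_*)$, taking derivatives in the coordinates $(r,\delta)$:
$$\chi=B(D_2-D_0)>0,\qquad C_*=C_0+\kappa\left(1+\ln\frac\chi\kappa\right),$$
$$\gamma_1=-\frac{\partial_r\partial_\delta D_0}{\partial_r^2D_0},\qquad\gamma_2=\gamma_1\,\partial_r\alpha+\partial_\delta\alpha .$$

**Theorem 4.** *Fix $\eta\in(0,1]$ and let $n\to\infty$.*

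*(i) The optimal steady-state AoI of threshold-ALOHA is*
$$\boxed{\ \Delta_n^*=c_*n+\kappa\ln n+C_*+O\!\left(\frac{\ln^2n}n\right).\ }\tag{11}$$
*The same expansion is achieved by taking $N=\lceil r_*n\rceil$ and choosing $\alpha$ near $\alpha_*$ so that $n\delta=\ln(\chi n/\kappa)$.*

*(ii) For large $n$ the infimum is attained, and every minimizer satisfies*
$$\Gamma^*=r_*n+\gamma_1\ln n+O(1),\qquad n\tau^*=\alpha_*+\gamma_2\frac{\ln n}n+O\!\left(\frac1n\right),$$
$$w_2=\frac{\kappa+O(n^{-1/2})}{n\,(D_2-D_0)}.$$

*(iii) A sequence of parameters has $\Delta/n\to c_*$ if and only if $(r,\alpha)\to(r_*,\alpha_*)$ and $n\delta\to+\infty$.*

*Proof.* Near $(r_*,\alpha_*)$, Theorem 2 reads
$$\Delta=nD_0+C_0+w_2\big[n(D_2-D_0)+C_2-C_0\big]+O(1/n).\tag{12}$$
Put
$$T_n=c_*n+\kappa\ln n+C_*,\quad \ell_n=\ln(\chi n/\kappa),\quad t=n(r-r_*),\quad z=n\delta-\ell_n.$$
Then $n\chi e^{-n\delta}=\kappa e^{-z}$. Taking $t=O(1)$ and $z=0$ in (8) and (12) shows that $\Delta_n^*\le T_n+o(1)$. The infimum is attained by Lemma 4 and the continuity of $\Delta$ in $\tau$.

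*Step 1: proof of (iii).* Sufficiency follows from (8) and (12).

Conversely, suppose $\limsup\Delta/n\le c_*$. By Lemma 4, every subsequence has a further subsequence on which $(r,\alpha)$ converges in $\mathcal K$ and $\bar k$ converges. Let $r_\infty$ be the limit of $r$, and let $k$ be the smallest global maximizer of the limiting $\Phi$. Lemma 3(i) gives $\lim\bar k\ge k$. By Theorems 1 and 3(ii),
$$c_*\ge\lim\frac{r(1+\bar k^2)}{2(1-\bar k)}\ge\frac{r_\infty(1+k^2)}{2(1-k)}\ge c_*.$$
Thus $(r,\alpha)\to(r_*,\alpha_*)$ and $\bar k-k_0\to0$ along the whole sequence. Since $\bar k=w_0k_0+w_2k_2+O(1/n)$, we get $w_2\to0$. By (8), $n\delta\to\infty$.

*Step 2: rough location of the minimizers.* Step 1 applies to any sequence of minimizers, so eventually $\delta>0$. Equations (8) and (12) and Theorem 3(iii) give, for some $c>0$,
$$\Delta\ge c_*n+c\left(t^2/n+n\delta+ne^{-n\delta}\right)-O(1).$$
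Each term in parentheses is therefore $O(\ln n)$. In particular, $|r-r_*|+\delta=O(\sqrt{\ln n/n})$, and (12) becomes
$$\Delta=T_n+n\,[D_0(r,0)-c_*]+\kappa(z+e^{-z}-1)+o(1).$$
The two middle terms are nonnegative. Since $\Delta\le T_n+o(1)$, we obtain $t=o(\sqrt n)$ and $z=o(1)$.

*Step 3: precise location.* Consider all parameters with $|t|\le\sqrt n$ and $|z|\le1$. In this range $w_2=O(1/n)$, and
$$nw_2(D_2-D_0)=\kappa e^{-z}\,\frac{B(D_2-D_0)}{\chi}+O(1/n).\tag{13}$$
With derivatives taken at $(r_*,0)$, Taylor's theorem gives
$$\begin{aligned}nD_0={}&c_*n+\kappa(\ell_n+z)+O\big((|t|+\ell_n)^3/n^2\big)\\&+\frac{t^2\,\partial_r^2D_0+2t(\ell_n+z)\,\partial_r\partial_\delta D_0+(\ell_n+z)^2\,\partial_\delta^2D_0}{2n}.\end{aligned}$$
Put $t'=t-\gamma_1\ell_n$ and complete the square. The cubic remainder is $O((1+|t'|)/n)$. The functions $C_0$ and $B(D_2-D_0)$ are Lipschitz in $(r,\delta)$. Hence
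$$\Delta=T_n+E_n+\frac{\partial_r^2D_0}{2n}\,t'^2+\kappa(z+e^{-z}-1)+O\!\left(\frac{1+|t'|+|z|\ln n}n\right),\tag{14}$$
where $E_n=O(\ln^2n/n)$ does not depend on $t'$ or $z$.

The choice $|t'|\le1$, $z=0$ is available, since $N$ ranges over the integers and $\tau$ varies continuously. Comparing a minimizer with this choice gives
$$t'^2+nz^2=O(1+|t'|+|z|\ln n).$$
Hence $t'=O(1)$ and $z=O(n^{-1/2})$. Now (14) gives (11), and (13) gives the formula for $w_2$. The formula for $\Gamma^*$ is the statement $t'=O(1)$. The formula for $n\tau^*$ follows by expanding $\alpha(r,\delta)$ to first order. Finally, the explicit choice in (i) has $t'=O(\ln n)$ and $z=0$, so (14) gives the same expansion for it. ∎

**Corollary 1.** *If $\Gamma=r_*n+O(1)$ and $\tau=\alpha_*/n+O(n^{-2})$, then $\liminf\Delta/n>c_*$.*

*Proof.* Here $n\delta=O(1)$, so $w_2$ is bounded away from zero by (8). Apply (12). ∎

## IV. Numerical Results and Discussion

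This section takes $\eta=1$. The decimals come from solving (10) numerically and evaluating the formulas above. They are neither certified enclosures nor simulation results, and no proof uses them.

The solution is $r_*\approx2.20364$ and $\alpha_*\approx4.67936$, with the following two phases.

| Phase | $k$ | $G$ | Throughput $S$ | $D$ |
|---|---|---|---|---|
| Uncongested | 0.19328 | 0.90441 | 0.36609 | 1.41681 |
| Congested | 0.8137 | 3.8078 | 0.08452 | 9.833 |

These values give $B\approx0.507$ and $C_0\approx4.278$. The constants of Theorem 4 are as follows.

| $c_*$ | $\kappa$ | $C_*$ | $\gamma_1$ | $\gamma_2$ |
|---|---|---|---|---|
| 1.41681 | 0.1230 | 4.837 | −0.34 | −5.14 |

The pair $(2.21,4.69)$ of [4] is close to the optimum and has $\delta\approx7\times10^{-6}$. This margin is very small. For $\Gamma=2.21n$ and $\tau=4.69/n$, the leading terms of (8) give
$$w_2/w_0\approx8.2\exp(-7\times10^{-6}\,n).$$
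At $n=10^4$, the leading terms of (9) then give a steady-state age of about $9n$. The rounded pair $(2.2,4.69)$ has $\delta\approx-0.004$, and its age grows as about $10.1n$.

These figures do not contradict finite simulations started in the uncongested phase. As observed in [4], passages between the phases become very rare as $n$ grows.

## V. Conclusion and Future Directions

We determined the optimal steady-state AoI of symmetric threshold-ALOHA up to a vanishing additive error, for every fixed decoding probability. A margin $\delta$ from the coexistence curve costs about $\kappa n\delta$, while congestion costs about $\chi ne^{-n\delta}$. Balancing the two produces the logarithmic term, and leaves the optimal policy congested for a fraction $\Theta(1/n)$ of the time.

The identities (3) and (4) use only the fixed silent period and the symmetry among active sources. They may therefore lead to similar expansions for mini-slotted policies. Unequal thresholds break this symmetry and remain open.

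## Appendix A: Proof of Lemma 3

All estimates are uniform on the relevant compact parameter set. Put $u_m=(n-m)/N$, $a_m^+=u_m(1-s_m)$ and $a_m^-=s_m(1-u_m)$. By (2),
$$P_ma_m^-=P_{m-1}a_{m-1}^+.\tag{15}$$
Also,
$$s_m=S(\alpha m/n)\,\frac{e^{\alpha/n}-1}{\alpha/n}=S(\alpha m/n)\left(1+\frac\alpha{2n}+O(n^{-2})\right).\tag{16}$$

*The endpoints.* For a small fixed $\epsilon>0$, all roots of $f$ lie in $(2\epsilon,1-2\epsilon)$. By (15), we may also arrange that $P_m/P_{m-1}\ge2$ for $m\le2\epsilon n$, because $s_m$ is small there. Likewise, $P_m/P_{m-1}\le1/2$ for $m\ge(1-2\epsilon)n$, because $u_{m-1}$ is small. The mass outside $[\epsilon n,(1-\epsilon)n]$ is therefore exponentially small. In the regular case, this also holds relative to the phase containing it.

*The interior.* On $[\epsilon n,(1-\epsilon)n]$, (16) gives
$$F_m:=\ln\frac{a_m^+}{a_m^-}=f(m/n)-\frac{\alpha}{2n\,(1-S(\alpha m/n))}+O(n^{-2}).$$
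By (15), the sequence $\ln P_m+\frac12\ln(a_m^+a_m^-)$ has increments $(F_{m-1}+F_m)/2$. The trapezoidal rule yields
$$P_m=Z_n\,a(m/n)\,e^{n\Phi(m/n)}\,(1+O(1/n)).\tag{17}$$
Here $Z_n$ does not depend on $m$ and, with $u=(1-x)/r$,
$$a(x)=\big[u(1-u)\,S(\alpha x)(1-S(\alpha x))\big]^{-1/2}\exp\left(-\frac12\int_0^{\alpha x}\frac{dg}{1-S(g)}\right).$$
On $[\epsilon,1-\epsilon]$, the function $a$ is bounded above and below, and $\Phi$ depends continuously on the parameters in the uniform norm. This proves (i).

*Laplace expansion.* Now let the parameters be regular, and fix a phase with root $k$. On that phase, $\Phi(x)\le\Phi(k)-c(x-k)^2$ for some $c>0$. This proves the first claim of (iii). It also shows that $|X|>n^{1/6}$ has conditional probability $O(e^{-c'n^{1/3}})$.

For $|X|\le n^{1/6}$, Taylor expansion of (17) gives
$$P_m=Z_na(k)e^{n\Phi(k)}e^{-X^2/(2\sigma^2)}\left[1+\frac{b_1X+b_3X^3}{\sqrt n}+O\!\left(\frac{1+X^6}n\right)\right],$$
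with bounded $b_1,b_3$. By Poisson summation, Riemann sums of a polynomial times this Gaussian, with mesh $n^{-1/2}$, differ from the integral by less than any power of $1/n$. Odd integrands integrate to zero. Therefore
$$w_j=Z_na(k)e^{n\Phi(k)}\sigma\sqrt{2\pi n}\,(1+O(1/n)).$$
In the same way, all absolute moments of $X$ are bounded, $\mathbb E_jX^2=\sigma^2+O(1/n)$, and both $\mathbb E_jX$ and $\mathbb E_jX^3$ are $O(n^{-1/2})$. At a root, $u=S$ and $\sigma^2=rS(1-S)/\Lambda$. This gives (8).

*The mean.* Since $a_m^+-a_m^-=u_m-s_m$, summing (15) gives
$$\sum_{m\le l}P_m(u_m-s_m)=P_la_l^+.$$
The right side vanishes at $l=n$. At $l=\lfloor nk_1\rfloor$, it is exponentially small relative to either phase. Thus $\mathbb E_j(s_M-u_M)$ is exponentially small.

We have $u_M=S-y/(nr)$. By (16) and the moment bounds,
$$\mathbb E_js_M=S+\frac1n\left[\frac{\alpha S}2+\alpha S'(G)\,\mathbb E_jy+\frac{\alpha^2S''(G)\sigma^2}2\right]+O(n^{-2}).$$
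Equate the two means, and use
$$1+r\alpha S'(G)=\Lambda,\qquad S''(G)=S\,(G-2)/G,\qquad r\alpha S=G\rho.$$
The result is $\mathbb E_jy=\mu+O(1/n)$. ∎

## Appendix B: Proof of Theorem 2

We construct a function $h$ with $\|\phi\|^2=O(1/n)$. Since $1/p_n=O(n)$, identity (4) then determines $H$ within $O(1)$.

*Step 1: expansions in one phase.* Fix phase $j$ and drop the index from its constants. Put $q=S/k$, so that $qr=\rho$ and $\alpha S'(G)=q(1-G)$. We have
$$p_M=\frac qn\,e^{-\alpha y/n}\,\frac{e^{\alpha/n}-1}{\alpha/n},\qquad\bar p_j:=\frac{\mathbb E_js_M}{\mathbb E_jM}=\frac qn\,(1+O(1/n)).$$
Define
$$U_1=1-\frac{p_M}{\bar p_j}-\frac{\alpha y}n,\qquad U_2=s_M-S-\frac{q(1-G)y}n-(1-S)p_M.$$
Since $|y|\le n$, Taylor's theorem shows that each $U_i$ has the form
$$n^{-1}(a+a'X^2)+O\big(n^{-3/2}(1+|X|^3)\big),$$
with bounded deterministic $a,a'$. Writing $M=nk+y$ and applying Lemma 3(ii), we get
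$$\mathbb E_jU_i^2=O(n^{-2}),\qquad\mathbb E_j[MyU_i]=O(1).\tag{18}$$
We will also use
$$p_M-\frac qn=O\!\left(\frac{1+|X|}{n^{3/2}}\right),\qquad M\left(p_M-\frac qn\right)=-\frac{\alpha Sy}n+O\!\left(\frac{1+X^2}n\right).\tag{19}$$

*Step 2: the trial function.* Put $\xi_i=\omega_i-S$. Since $NS=n(1-k)$, we have $\sum_i\xi_i=-y$. For $1\le i\le N+1$, define
$$v_i=-\frac\zeta q\Big[1-(1-q/n)^{N+1-i}\Big],\qquad\zeta=\frac{\alpha}{1+(1-G)\,[1-(1-q/n)^N]}.$$
For large $n$, we have $0\le1-(1-q/n)^N\le\rho$. The denominator of $\zeta$ is then at least $\min(1,\Lambda)$, so the $v_i$ are bounded. They satisfy
$$v_{N+1}=0,\qquad v_i-(1-q/n)v_{i+1}=-\zeta/n,\qquad\zeta=\alpha+q(1-G)v_1.$$

Let
$$L=\sum_{i=1}^Nv_i\xi_i,\qquad L^+=\sum_{i=1}^Nv_{i+1}\xi_i,\qquad h_j=\frac1{\bar p_j}+L.$$
The recursion gives $L-(1-q/n)L^+=\zeta y/n$. Under $K$, the new bit is $0$ with weight $1-s_M$ and $1$ with weight $s_M-p_M$. Hence
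$$KL=(1-p_M)L^++v_1\big[s_M-S-(1-S)p_M\big].$$
Combining these identities yields the exact formula
$$\phi_j:=1-(I-K)h_j=U_1+v_1U_2-(p_M-q/n)L^+.\tag{20}$$

*Step 3: three expectations.* Given $M$, the $\xi_i$ are exchangeable by Lemma 1. Thus
$$\mathbb E[L\mid M]=\mathbb E[RL\mid M]=-\bar vy,\qquad \bar v=\frac1N\sum_{i=1}^N v_i.$$
Since $\xi_i^2=S(1-S)+(1-2S)\xi_i$, we also have
$$N\,\mathbb E[\xi_1^2\mid M]=NS(1-S)-(1-2S)y,$$
$$N(N-1)\,\mathbb E[\xi_1\xi_2\mid M]=y^2-N\,\mathbb E[\xi_1^2\mid M].$$
Consequently, both $\mathbb E[(L^+)^2\mid M]$ and $\mathbb E[L^+\,RL\mid M]$ have the form $b_0n+b_1y+b_2y^2$, with bounded deterministic coefficients.

Equations (18)–(20) now give
$$\mathbb E_j[M\phi_j^2]=O(1/n).\tag{21}$$
Using $\mathbb E_jy=O(1)$ and $\mathbb E_jy^3=O(n)$, they also give
$$\mathbb E_j[M\phi_j\,RL]=\frac{\alpha S}n\,\mathbb E_j\big[y\,(b_0n+b_1y+b_2y^2)\big]+O(1)=O(1),\tag{22}$$
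$$\mathbb E_j\big[M(1-p_M/\bar p_j)L\big]=-\bar v\,\mathbb E_j\big[My(\alpha y/n+U_1)\big]=-n\bar vG\sigma^2+O(1).\tag{23}$$
Summing the geometric series in $\bar v$ and using $\alpha/q=G/S$, we obtain
$$-\bar v=\frac GS\cdot\frac{\rho-1+e^{-\rho}}{\rho\,[1+(1-G)(1-e^{-\rho})]}+O(1/n).$$
So (23) equals $nV_j+O(1)$, where $V_j$ is the last term of (7).

*Step 4: joining the phases.* Let $\mathbf 1_j$ be the indicator of phase $j$, and take $h=\sum_j\mathbf 1_jh_j$. In one step, $M$ changes by at most one. Multiplication by $\mathbf 1_j$ therefore commutes with $K$ and $K^*$, except at states with $|M-nk_1|\le2$. All functions involved are $O(n)$. By Lemma 3(iii), these states contribute exponentially small errors.

Up to such errors, $\phi=\sum_j\mathbf 1_j\phi_j$, so $\|\phi\|^2=O(1/n)$ by (21). The definition of $\bar p_j$ and the identity $(I-K^*)1=p_M$ give, to the same accuracy,
$$\langle\mathbf 1_j,\phi_j\rangle=-\langle\mathbf 1_j,(I-K)L\rangle=-w_j\,\mathbb E_j[Mp_ML].$$
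Substituting in (4), with the appropriate $L$ in each phase, yields
$$H=\sum_jw_j\left\{\frac{\mathbb E_jM}{\bar p_j}+\mathbb E_j\big[M(1-p_M/\bar p_j)L\big]+\mathbb E_j[M\phi_j\,RL]\right\}+O(1).$$

Put $\bar k_j=\mathbb E_jM/n$. By Lemma 3(ii), $\mathbb E_jM/(n\bar p_j)=N\bar k_j^2/(1-\bar k_j)$ up to an exponentially small error. Equations (3), (22) and (23) then give
$$\Delta=\sum_jw_j\left[\frac{N(1+\bar k_j^2)}{2(1-\bar k_j)}+\frac{1-\bar k_j}2+V_j\right]+O(1/n).$$
Substituting $\bar k_j=k_j+\mu_j/n+O(n^{-2})$ proves (9). ∎

## Appendix C: Proof of Theorem 3

Put $\beta=\alpha r$ and $g=\alpha x$. Roots of $f$ correspond to intersections of $S(g)$ with the line $(\alpha-g)/\beta$, that is, to solutions of
$$g+\beta S(g)=\alpha.\tag{24}$$
At a root, the derivative of the left side is $\Lambda$.

*Step 1: the coexistence curve.* The function $S'$ decreases to its minimum $-\eta e^{-2}$ at $g=2$, and then increases to zero. Three roots thus require $\beta>e^2/\eta$. For such $\beta$, the left side of (24) has a local maximum at some $g_-<2$ and a local minimum at some $g_+>2$. There are three roots exactly when $\alpha$ lies strictly between the two critical values. In that case, $G_0<g_-$ and $G_2>g_+$.

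Define
$$\mathcal I(\alpha,\beta)=\int_{G_0}^{G_2}\left[\operatorname{logit}\frac{\alpha-g}\beta-\operatorname{logit}S(g)\right]dg=-\alpha\delta .$$
The integrand vanishes at both endpoints. The substitution $u=(\alpha-g)/\beta$ gives
$$\partial_\alpha\mathcal I=J_1:=\int_{S_2}^{S_0}\frac{du}{u(1-u)},\qquad-\partial_\beta\mathcal I=J_2:=\int_{S_2}^{S_0}\frac{du}{1-u}.\tag{25}$$
At the lower critical value of $\alpha$, the two larger roots merge and $\mathcal I<0$. At the upper one, the two smaller roots merge and $\mathcal I>0$. Hence $\mathcal I=0$ defines a unique smooth function $\alpha(\beta)$ on $(e^2/\eta,\infty)$.

Let a dot denote $d/d\beta$ along this curve, and put $\nu=J_2/J_1\in(S_2,S_0)$. By (24) and (25),
$$\dot\alpha=\nu,\qquad\dot G_j=\frac{\nu-S_j}{\Lambda_j},\qquad\dot r=\frac{1-r\nu}\alpha.\tag{26}$$
Thus $\dot G_0<0$ and $\dot k_0<0$. Also $\dot r>0$, because $r\nu<rS_0=1-k_0$.

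As $\beta\downarrow e^2/\eta$, we have $\alpha\to4$, $G_0\to2$ and $r\to e^2/(4\eta)$. So $r>1$ on the whole curve.

As $\beta\to\infty$, we have $G_2>g_+\to\infty$, so $S_2\to0$. If $G_0$ had a positive limit, then $\nu\to0$ and $\alpha=o(\beta)$. This contradicts $\alpha>\beta S_0$. Therefore $G_0$ takes every value in $(0,2)$ exactly once.

*Step 2: $\dot\lambda\le0$ when $G_0<1$.* Direct integration gives $S_0J_1-J_2=\mathrm{KL}$, so $\lambda=\nu/(S_0-\nu)$. It suffices to show that $\nu/S_0$ decreases.

Let $\Psi(a,s)$ be the mean of the density proportional to $1/(x(1-sx))$ on $[a,1]$. Then $\nu/S_0=\Psi(S_2/S_0,S_0)$. The function $\Psi$ increases in $a$. It also increases in $s$, because its derivative in $s$ is the covariance of the increasing functions $x$ and $x/(1-sx)$.

Comparing with $s=0$ gives $\nu\ge(S_0-S_2)/\ln(S_0/S_2)$. Moreover,
$$\beta(S_0-S_2)=G_2-G_0,\qquad\ln\frac{S_0}{S_2}=\int_{G_0}^{G_2}\Big(1-\frac1g\Big)dg<(G_2-G_0)\Big(1-\frac1{G_2}\Big).$$
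Hence $\beta\nu(1-1/G_2)>1$. By (26),
$$\dot\alpha-\dot G_2=\frac{S_2}{\Lambda_2}\Big[1-\beta\nu\Big(1-\frac1{G_2}\Big)\Big]<0 .$$
Since $\alpha-G_0$ increases, the ratio $S_2/S_0=(\alpha-G_2)/(\alpha-G_0)$ decreases. When $G_0<1$, the value $S_0$ decreases as well. Both arguments of $\Psi$ then decrease, as required.

*Step 3: a unique nondegenerate minimum.* Write $G=G_0$ and $k=k_0$. By (6),
$$\frac{\dot D_0}{D_0}=\Big(1-\frac1G\Big)\dot G+\frac{2k\dot k}{1+k^2}.$$
This is negative when $G\ge1$. Also, $D_0\to\infty$ as $\beta\to\infty$. So $D_0$ has a minimum on the curve, and every critical point has $G<1$.

From (26) and $k\Lambda_0=1-G+kG$, we get
$$\dot k=\frac{\dot G}{\alpha}\big[1+(1-G+kG)\lambda\big].$$
Therefore
$$\frac{\dot D_0}{D_0}=\frac{|\dot G|}G\,\frac{2k^2}{1+k^2}\,\Upsilon,\qquad\Upsilon=(1-G)\left(\frac{1+k^2}{2k^2}-\lambda\right)-1-kG\lambda .$$
The equation $\Upsilon=0$ is the second equation of (10). At a zero of $\Upsilon$, both factors in the first product are positive. By (26) and Step 2, both have positive derivatives there, while $kG\lambda$ decreases. Thus $\dot\Upsilon>0$ at every zero.

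Every critical point is therefore a nondegenerate local minimum. Two of them would enclose a local maximum, so there is exactly one. Its value is $c_*$.

*Step 4: global optimality.* Let $k$ be a global maximizer of $\Phi$ for some $r>1$ and $\alpha>0$. It is a root of $f$. Put $G=\alpha k$ and $D=(1+k^2)/(2S(G))$.

Suppose first that $G<2$. By Step 1, there is a point $(\tilde\alpha,\tilde\beta)$ of the curve with $\tilde G_0=G$. The lines $(\alpha-g)/\beta$ and $(\tilde\alpha-g)/\tilde\beta$ both pass through $(G,S(G))$. If $\alpha>\tilde\alpha$, the first lies strictly above the second for $g>G$. Then
$$\alpha\big[\Phi(\tilde G_2/\alpha)-\Phi(k)\big]>\mathcal I(\tilde\alpha,\tilde\beta)=0,$$
which contradicts maximality. So $\alpha\le\tilde\alpha$ and $k\ge\tilde k_0$, giving $D\ge\tilde D_0\ge c_*$. Equality forces the two lines to coincide and the point of the curve to be $(r_*,\alpha_*)$.

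Apply this to $\alpha=4$, $k=0.225$ and $r=0.775/S(0.9)$. The root is unique, so it is the global maximizer. Hence
$$\eta c_*\le\frac{(1+0.225^2)\,e^{0.9}}{1.8}<1.44 .$$
Finally, if $G\ge2$, then $D\ge e^2/(4\eta)>c_*$. This proves (i) and (ii).

*Step 5: local coordinates.* On the curve, the derivative of $\delta$ with respect to $\alpha$ at fixed $r$ is $-J_1(1-r\nu)/\alpha\ne0$. So $(r,\delta)$ are local coordinates. Step 3 and $\dot r>0$ give $\partial_rD_0=0$ and $\partial_r^2D_0>0$ at the optimum.

There, $dD_0=(\partial_\delta D_0)\,d\delta$ in every direction. Choose the direction that keeps $G_0$ fixed, so that $d\beta=d\alpha/S_0$. By (6) and (25),
$$dD_0=-\frac{k_0^2}{\alpha S_0}\,d\alpha,\qquad d\delta=-\frac{S_0J_1-J_2}{\alpha S_0}\,d\alpha=-\frac{\mathrm{KL}}{\alpha S_0}\,d\alpha.$$
Their ratio is $k_0^2/\mathrm{KL}$. ∎

## Appendix D: Proof of Lemma 4

Assume $n\ge4$ and $\Delta\le1.44n/\eta$. Theorem 1 and $r\theta=1-\bar k$ give
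$$1+\bar k^2\le2.88\,\theta/\eta,\qquad\theta\ge\eta/2.88,\qquad r\le2.88/\eta.\tag{27}$$
Since $\theta\le\eta n\tau\le\eta\alpha$, we have $\alpha\ge1/2.88$.

Next we bound $\alpha$ from above. Put $\epsilon=\alpha e^{-\alpha/4}$, and suppose $\alpha$ is large enough that $\epsilon<1/2$. For $m\ge n/2$,
$$s_m\le\eta\alpha e^{-\alpha(m-1)/n}\le\eta\epsilon.$$
We have $s_m\le1/2$ for all $m\ge2$. So each factor $(1-s_{i-1})/s_i$ in $W_m$ is at least $1$, except possibly for $i=2$, where it is at least $1/(2\tau)\ge1/2$. For $i\ge n/2+1$, the factor is at least $(1-\epsilon)/\epsilon$. By (2),
$$\Pr(M\le n/2)\le\sum_{m\le n/2}\binom N{n-m}\frac{W_m}{W_n}\le2^{N+1}\left(\frac\epsilon{1-\epsilon}\right)^{n/2-1}.$$
Since $N\le2.88n/\eta$, there is a constant $\alpha_1$ such that, for $\alpha\ge\alpha_1$, we have $\epsilon\le0.1$ and this bound tends to zero uniformly. Then $\theta\le0.1\eta+o(1)$, which contradicts (27). Hence $\alpha<\alpha_1$ for large $n$.

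With $\alpha$ bounded, (16) gives $\theta\le\eta/e+O(1/n)$. By (27), $\bar k^2\le2.88/e-1+o(1)$, which is less than $1/16$ for large $n$. Therefore
$$r=\frac{1-\bar k}\theta\ge\frac{3e}{4\eta}-o(1)>2 .$$
We may take $\mathcal K=[2,\,2.88/\eta]\times[1/2.88,\,\alpha_1]$. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates and S. K. Kaul, "Status updates over unreliable multiaccess channels," *Proc. IEEE ISIT*, 2017.

[3] D. C. Atabay, E. Uysal, and O. Kaya, "Improving age of information in random access channels," *Proc. IEEE INFOCOM Workshops*, 2020.

[4] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021; arXiv:2007.09197.

[5] H. Chen, Y. Gu, and S.-C. Liew, "Age-of-information dependent random access for massive IoT networks," arXiv:2001.04780, 2020.

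[6] S. Fan and I-H. Hou, "Second-order analysis of CSMA protocols for age-of-information minimization," arXiv:2410.21473, 2024.

[7] Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, "Analysis and optimization of age of information in large-scale random access networks," arXiv:2610.27612, 2026.

[8] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 10, pp. 6548–6568, 2022.

[9] M. Ahmetoglu, O. T. Yavascan, and E. Uysal, "MiSTA: An age-optimized slotted ALOHA protocol," *IEEE Internet Things J.*, vol. 9, no. 17, pp. 15484–15496, 2022.

[10] P. S. Dester, R. D. Souza, and P. Cardieri, "Analysis of the 1-persistent age threshold slotted ALOHA," *IEEE Commun. Lett.*, vol. 30, pp. 1066–1070, 2026.

[11] A. Topbas, A. Li, and E. T. Ceran, "Self-adaptive threshold ALOHA," arXiv:2609.14800, 2026.

[12] A. B. Carleial and M. E. Hellman, "Bistable behavior of ALOHA-type systems," *IEEE Trans. Commun.*, vol. 23, no. 4, 1975.

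[13] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[14] N. A. Pierce and M. B. Giles, "Adjoint recovery of superconvergent functionals from PDE approximations," *SIAM Review*, vol. 42, no. 2, 2000.

[15] N. Gast and B. Van Houdt, "A refined mean field approximation," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, no. 2, 2017.

[16] C. Borgs and R. Kotecký, "A rigorous theory of finite-size scaling at first-order phase transitions," *J. Stat. Phys.*, vol. 61, 1990.
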